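\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\pr{{\rm Pr}}
\def\E{{\rm E}}
\def\dd{{\rm d}}
\def\bs{{\boldsymbol{s}}}
\def\be{{\boldsymbol{e}}}
\def\calS{{\mathcal S}}
\def\calR{{\mathcal R}}
\def\calG{{\mathcal G}}
\def\calP{{\mathcal P}}
\def\tO{{\widetilde O}}
\def\bPhi{{\overline\Phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bf Optimal Discrimination Between Asymptotic Dependence and Independence for Rough Gaussian Scale Mixtures}

\vskip 4mm
Claude. Autonomous unpublished manuscript

\vskip 6mm
{\large\bf Abstract}
\end{center}

Gaussian scale mixtures are fitted to spatial extremes so that the data may choose between asymptotic dependence and asymptotic independence. We determine how well this choice can be made. We consider independent replicates of a stationary field on a cube, censored below the $(1-p)$-quantile, with $p\to0$. The margin is unknown and common to all sites. The correlation function is unknown within a class that contains the powered exponential models with exponent below two. The null hypothesis comprises the Student-$t$, Pareto-scale and elliptic Pareto models with arbitrary tail index, and the alternative has a Weibull-type scale density with exponent $\beta$. If $N$ replicates are expected to exceed the threshold somewhere, we prove that the best asymptotic power at level $\alpha$, with continuous observation in space, is
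\[
\Phi\left[\Phi^{-1}(\alpha)+\left\{\frac{\beta N}{12\log(1/p)}\right\}^{1/2}\right].
\]
It is attained by a skewness test on the local roughness of the extreme events. For tests that keep their level over all Pareto processes, the required number of events rises to $\{\log(1/p)\}^{2+o(1)}$. On a fixed set of stations it is at least a power of $1/p$. Under additional regularity of the margin and bounds on the tail index, a grid whose size is a power of $\log(1/p)$ attains the optimal power.

\vskip 4mm\noindent
{\bf Keywords:} asymptotic dependence and independence; censored data; Pareto process; power envelope; quadratic variation; random scale model.

\section{Introduction}

\subsection{Motivation}

Estimates of joint environmental risk depend heavily on whether extremes at distinct sites remain dependent as their level increases. Max-stable and Pareto processes (Ferreira and de Haan, 2014; Thibaud and Opitz, 2015) keep the same dependence at all levels, whereas the exceedances of a Gaussian process become ever more localized. Huser, Opitz and Thibaud (2017) showed that a Gaussian process multiplied by a random scale can behave in either way, according to the tail of the scale. They proposed families containing both regimes, and further constructions were studied by Huser and Wadsworth (2019), Engelke et al.\ (2019) and Dell'Oro et al.\ (2026).

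The purpose of these models is to learn the dependence class from threshold exceedances. Huser et al.\ (2017) argued from simulations that a scale mixture fitted at many sites does this better than nonparametric diagnostics. The task is delicate, however. A Student-$t$ process with many degrees of freedom is asymptotically dependent but looks asymptotically independent, and such a process was the closest competitor in their analysis of wind speeds. Indeed, models from both classes have the same Brown--Resnick limits at short distances (Hashorva, 2013; Huser et al., 2017, \S3.1). A trustworthy test must therefore keep its level uniformly in the tail index. We ask how many extreme events such a test needs, and how much it gains from the model and from the number of sites.

Tests of the dependence class have been built from the coefficient of tail dependence (Ledford and Tawn, 1996; Draisma et al., 2004), from madograms (Bacro et al., 2010) and from pairwise likelihoods (Abu-Awwad et al., 2017). Cotsakis et al.\ (2024) relate the class to the size of excursion sets, and Campbell et al.\ (2026) test it by comparing their geometry at two thresholds. The closest optimality theory that we know is that of Aulbach and Falk (2012), who derive optimal tests of a generalized Pareto process against local alternatives in one-parameter families. We are not aware of a sharp bound over all tests when the alternative is a fixed asymptotically independent field and the tail index, correlation function and margin are unknown.

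Our main contribution is such a bound, together with a test that attains it. The setting is that of independent replicates of a stationary, nondifferentiable field with a common margin, and the null hypothesis consists of the three standard asymptotically dependent scale mixtures. Write $p$ for the exceedance probability at one site and $L=\log(1/p)$. Against a Weibull-type scale with exponent $\beta$, each fully observed extreme event adds $\beta/(12L)$ to the squared noncentrality of the best test. This constant involves neither the dimension nor the correlation function. We then show that dropping the Gaussian structure from the null hypothesis multiplies the required number of events by $L^{1+o(1)}$. Keeping only a fixed set of stations makes that number exponential in $L$. In this setting, both benefits suggested by Huser et al.\ (2017) are therefore real, and the second is much the larger.

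Dependence classes are recalled in \S\ref{sec:classes}. The model and the hypotheses are defined in \S\ref{sec:model}. The power envelope is given in \S\ref{sec:envelope}, nonparametric tests are treated in \S\ref{sec:free}, and finite networks in \S\ref{sec:networks}. Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

\subsection{Dependence classes}\label{sec:classes}

For a stationary field $Y$, put $\chi_\bs(u)=\pr\{Y(\bs)>u\mid Y(\boldsymbol 0)>u\}$. The field is asymptotically dependent at lag $\bs$ if $\chi_\bs(u)$ has a positive limit as $p=\pr\{Y(\boldsymbol 0)>u\}\to0$, and asymptotically independent if the limit is zero. The coefficient of tail dependence $\eta$ is defined by $p\chi_\bs(u)=p^{1/\eta+o(1)}$. We write $\Phi=1-\bPhi$ and $\phi$ for the standard normal distribution function and density, and $\phi_v$ for the centered normal density with variance $v$.

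\section{Censored Gaussian scale mixture processes}\label{sec:model}

\subsection{Definition}

We consider the field
\[
Y(\bs)=h\{RW(\bs)\},\qquad \bs\in\calS=[0,1]^d.
\]
Here $W$ is a continuous stationary standard Gaussian field with correlation function $\rho$, the scale $R>0$ is independent of $W$, and $h$ is increasing. The data are $n$ independent copies of $\max(Y,u)$, where $u=h(t)$ and $t>0$. We assume that $h$ has a continuous positive derivative on $[t,\infty)$. Since $h$ is otherwise arbitrary, only the copula of $Y$ is modeled.

Fix $0<\nu<2$ and let $\be_1$ be the first coordinate vector. For $K\geq1$, the class $\calR_K$ consists of the correlation functions such that
\begin{enumerate}
\item[(C1)] $1-\rho(\bs)\geq\|\bs\|^\nu/K$ for $\bs\in[-1,1]^d$;
\item[(C2)] $|\partial^2\rho(x\be_1)/\partial x^2|\leq Kx^{\nu-2}$ for $0<x\leq1$;
\item[(C3)] for each $r>0$, the kernel $\rho(\bs-\bs')-1+Kr^\nu$ is positive semidefinite on sets of diameter at most $r$.
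\end{enumerate}
The anisotropic model $\rho(\bs)=\exp(-\|\boldsymbol B\bs\|^\nu)$ used by Huser et al.\ (2017), with $\boldsymbol B$ invertible, belongs to $\calR_K$ for large $K$. Only (C3) needs comment. For a suitable $C$, the kernel $k=Cr^\nu-\|\boldsymbol B(\bs-\bs')\|^\nu$ is positive semidefinite on sets of diameter at most $r$. This is Matheron's locally stationary representation of the power variogram; see Gneiting et al.\ (2001). Hence $\rho-e^{-Cr^\nu}=e^{-Cr^\nu}(e^k-1)$ is positive semidefinite, which gives (C3).

The field exceeds $u$ where $W$ exceeds $Z=t/R$, and
\begin{equation}\label{eq:rep}
\max(Y,u)=h[t\{1+(W-Z)_+/Z\}].
\end{equation}
We call a replicate an \emph{extreme event} if it exceeds $u$ somewhere. Let $q$ be the density of $Z$ and let $\Psi(w)=\pr(\max_\calS W>w)$. We use throughout
\[
p=\int_0^\infty q(z)\bPhi(z)\,\dd z,\qquad L=\log(1/p),\qquad \pi=\int_0^\infty q(z)\Psi(z)\,\dd z,\qquad N=n\pi .
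\]
Thus $N$ is the expected number of extreme events. Limits are taken as $p\to0$, with $n$ depending on $p$. Tests may depend on $n$, $u$ and $p$.

\subsection{Null and alternative hypotheses}

An \emph{alternative} is a fixed field $Y$ whose correlation function lies in some $\calR_K$ and whose scale has a density satisfying
\begin{equation}\label{eq:alt}
f(r)=c_f\,r^{a}\exp(-\delta r^\beta)\{1+O(r^{-\beta})\},\qquad r\to\infty,
\end{equation}
with $c_f,\delta,\beta>0$ and $a\in\mathbb R$. Examples are Laplace fields and Models~2 and~3 of Huser et al.\ (2017) with $\beta>0$. By their Theorem~2, two sites with correlation $\rho\in(-1,1)$ are then asymptotically independent, with
\begin{equation}\label{eq:eta}
\eta=\{(1+\rho)/2\}^{\beta/(\beta+2)}.
\end{equation}
In the theorems, $N$ is computed under the alternative. Lemma~\ref{lem:alt} shows that $N\asymp npL^{d/\nu}$.

The null hypothesis cannot contain all asymptotically dependent scale mixtures, because any $R$ can be given a Pareto tail beyond the reach of the sample. We take the class $\calG_K$ of models with the given $u$ and $p$, arbitrary $h$, arbitrary $\rho\in\calR_K$, arbitrary tail index $\gamma>0$, and
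\begin{equation}\label{eq:null}
q(z)=c_0z^{\gamma-1}\exp(-bz^2/2),\qquad 0<z<z_0,
\end{equation}
in one of the following cases:
\begin{enumerate}
\item $b>0$ and $z_0=\infty$, the Student-$t$ field with $\gamma$ degrees of freedom;
\item $b=0$ and $z_0<\infty$, the Pareto scale, which is Model~2 of Huser et al.\ (2017) with $\beta=0$;
\item $b=0$ and $z_0=\infty$, the elliptic Pareto process of Thibaud and Opitz (2015).
\end{enumerate}
In the third case $q$ is not integrable. We then use \eqref{eq:rep} on the set $\{\max W>Z\}$, whose mass $\pi$ must be at most one, and give the remaining mass to the constant field $u$. A sequence of tests has \emph{asymptotic level $\alpha$ over a class} if its largest rejection probability over that class has upper limit at most $\alpha\in(0,1)$.

\subsection{Recovering the random scales}

All extreme events that cross the threshold are distorted there by the same factor $h'(t)$. Their scales can therefore be compared through quadratic variations, in the manner of Baxter (1956).

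\begin{lemma}[Observable scale ratios]\label{lem:recover}
Suppose that $\rho\in\calR_K$ and that replicates $i$ and $j$ exceed $u$ somewhere but not everywhere. Then $R_i^2/R_j^2$ is almost surely the limit of the ratio of their mean squared increments along segments lying just above the threshold. In particular, it is a function of the censored data that does not depend on the model.
\end{lemma}

\section{Testing the asymptotic dependence class}

\subsection{The power envelope}\label{sec:envelope}

Let $k$ be the smaller of $\lceil L^{1.1}\rceil$ and the observed number of extreme events. For the first $k$ events put $T_i=R_i^{-2/3}$, and form the sample skewness
\[
\widehat g=\frac{k^{-1}\sum_i(T_i-\overline T)^3}{\{k^{-1}\sum_i(T_i-\overline T)^2\}^{3/2}} .
\]
The \emph{skewness test} rejects asymptotic dependence when $k\geq\log L$, none of the $k$ events exceeds $u$ on all of $\calS$, and
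\begin{equation}\label{eq:test}
\frac{\max_iT_i}{\min_iT_i}\leq1+L^{-0.45},\qquad \widehat g>\Phi^{-1}(1-\alpha)\,(6/k)^{1/2}.
\end{equation}
By Lemma~\ref{lem:recover} this is a function of the data. The first inequality screens out null models with small $\gamma$, for which the normal calibration of $\widehat g$ is inaccurate.

\begin{theorem}[Exact power envelope]\label{thm:main}
Fix an alternative \eqref{eq:alt} with $\rho\in\calR_{K_1}$, and let $K\geq(1+\beta/2)K_1$. Suppose that $N/L\to\lambda\in[0,\infty]$, and put
\[
\Pi(\lambda)=\Phi\left\{\Phi^{-1}(\alpha)+(\beta\lambda/12)^{1/2}\right\}.
\]
\begin{enumerate}
\item[(i)] The power of any sequence of tests with asymptotic level $\alpha$ over $\calG_K$ has upper limit at most $\Pi(\lambda)$. This remains true if the level is imposed only over the Student-$t$ models in $\calG_K$, or only over the elliptic Pareto models.
\item[(ii)] The skewness test has asymptotic level $\alpha$ over $\calG_K$. If $\lambda>0$, its power tends to $\Pi(\lambda)$.
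\end{enumerate}
\end{theorem}

The test uses none of $\beta$, $\nu$, $\rho$ and $h$, so it is optimal against all alternatives simultaneously. Asymptotically, power $0.8$ at level $0.05$ requires about $74L/\beta$ events.

The mechanism is as follows. Among extreme events from a null model with large $\gamma$, the variable $Z^2$ is very nearly gamma distributed, so its cube root is very nearly symmetric (Wilson and Hilferty, 1931). Under the alternative the cube root has skewness about $\{\beta/(2L)\}^{1/2}$. Part~(i) says that nothing else in the censored fields helps to first order. We prove it by constructing a Student-$t$ field, with about $\beta L$ degrees of freedom, that differs from the alternative only through this skewness.

\subsection{Comparison with nonparametric tests}\label{sec:free}

Nonparametric diagnostics look for a change of dependence with the level, such as a decrease of $\chi_\bs(u)$. Their natural null hypothesis is the class $\calP$ of all Pareto processes, up to marginal transformation. Thus $Y=h(X)$, where $X$ is continuous and $\pr\{X(\bs)>t\}=p$ for all $\bs$. Given $\max X>t$, the ratio $\max X/t$ is Pareto distributed and independent of $X_+/\max X$.

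We use the following test, which compares two thresholds as Campbell et al.\ (2026) do. Let $u'$ be the maximum of the first extreme event, and group the remaining events into pairs. In pair $i$, let $A_i$ be the set where the first member exceeds $u$, and $A_i'$ the set where the second exceeds $u'$. With $\be=L^{-1/\nu}\be_1$ and $|\cdot|$ denoting volume, put
\[
\Xi_i=|A_i\cap(A_i-\be)|\,|A_i'|-|A_i|\,|A_i'\cap(A_i'-\be)| .
\]
For a stationary field, the mean of $\Xi_i$ given $u'$ is proportional to $\chi_\be(u)-\chi_\be(u')$. The \emph{$\chi$-test} rejects when $\sum_i\Xi_i>\{2\log(1/\alpha)\sum_i\Xi_i^2\}^{1/2}$.

\begin{theorem}[The cost of a nonparametric null]\label{thm:free}
Fix an alternative \eqref{eq:alt}.
\begin{enumerate}
\item[(i)] If $N\leq L^{2-c}$ for some $c>0$, the power of any sequence of tests with asymptotic level $\alpha$ over $\calP$ has upper limit at most $\alpha$.
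\item[(ii)] The $\chi$-test has level at most $\alpha$ over $\calP$ for every $n$. Its power tends to one if $N/L^2\to\infty$.
\end{enumerate}
\end{theorem}

Enlarging the null hypothesis from elliptic Pareto processes to all Pareto processes thus squares the required number of events, up to a factor $L^{o(1)}$.

\subsection{Borrowing strength across locations}\label{sec:networks}

The bounds on power above hold for every network of stations. To attain the envelope with finitely many sites, we need a quantitative form of the smoothness of $h$:
\begin{equation}\label{eq:margin}
|\log h'(x)-\log h'(t)|\leq L^K(x/t-1),\qquad t\leq x\leq t(1+L^{-K}).
\end{equation}
Let $\calG_K'$ consist of the models in $\calG_K$ that satisfy \eqref{eq:margin} and $1/K\leq\gamma\leq L^K$.

\begin{theorem}[Finite networks]\label{thm:net}
Fix an alternative \eqref{eq:alt}, let $K$ be sufficiently large, and suppose that the censored fields are observed at $D$ sites only.
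\begin{enumerate}
\item[(i)] Suppose that the alternative satisfies \eqref{eq:margin} for some exponent. There are a constant $C$, a regular grid with $D\leq L^C$, and a version of the skewness test on this grid, for which Theorem~\ref{thm:main} holds with $\calG_K'$ in place of $\calG_K$.
\item[(ii)] Suppose that the sites form a regular grid on $\calS$ with $D\leq L^{1+d/\nu-c}$ for some $c>0$, and that $N=O(L)$. Then the power of any sequence of tests with asymptotic level $\alpha$ over $\calG_K$ has upper limit at most $\alpha$.
\item[(iii)] The conclusion of (ii) also holds for a fixed set of sites whenever $n\leq p^{-1/\eta+c}$ for some $c>0$, where $\eta<1$ is the largest coefficient \eqref{eq:eta} among pairs of sites.
\end{enumerate}
\end{theorem}

For example, take $d=2$, so that $N\asymp npL^{2/\nu}$. With dense observation, the skewness test is consistent as soon as $np\geq1$, that is, with one expected exceedance per site. When $np$ is of order one, tests valid over $\calP$ are powerless if $\nu>1$, while the $\chi$-test is consistent if $\nu<1$. A fixed network needs at least $n^{1-\eta+o(1)}$ exceedances per site, even when the scale mixture model is assumed.

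\section{Discussion}\label{sec:discussion}

We have found the exact asymptotic limit to which censored spatial data can separate Weibull-type scale mixtures from the standard asymptotically dependent ones. The usual diagnostics follow the decay of dependence with the level. The optimal test uses instead the variation of roughness from one event to another at a single level, and it needs no multivariate Gaussian probabilities.

The envelope reflects the unknown margin and correlation function, since the least favorable model changes $h$ and replaces $\rho$ by $(v+\rho)/(1+v)$. We do not claim it when either is known, or when $\rho$ is confined to a family that excludes this change. The bounds on power extend at once to margins that vary freely across sites, but the skewness test needs a common margin and no measurement noise. Differentiable fields and temporal dependence are not covered. Our expansions are in powers of $L^{-1/2}$, and we have not assessed their accuracy at moderate thresholds. Finally, Theorem~\ref{thm:net} places the necessary grid size between $L^{1+d/\nu-o(1)}$ and $L^C$, and the exact exponent remains open.

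\section*{Appendix: Proofs}

We first establish four lemmas. The constants $c,C>0$ may change from line to line. They depend only on $d$, $\nu$, $K$, the alternative and the constants in the statement being proved. For a large parameter $\kappa$ we write
\[
\ell=\log^2\kappa,\qquad J=[\kappa^{1/2}-\log\kappa,\ \kappa^{1/2}+\log\kappa].
\]
The symbol $\tO(x)$ means $O(x\ell^C)$, uniformly in the variables concerned. A quantity is \emph{negligible} if it is $O(\kappa^{-A})$ for every $A$; an example is $e^{-c\ell}$.

We repeatedly use the following fact. Suppose that a density on a subinterval of $(0,\infty)$ has a logarithm with second derivative at most $-1$, and has its mode at $\kappa^{1/2}+O(1)$. The distance to the mode is then stochastically smaller than the modulus of a standard normal variable. Hence
\begin{equation}\label{eq:conc}
\text{the mass outside $J$ is negligible, even after multiplication by $(1+z)^C$.}
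\end{equation}

\begin{lemma}[Gaussian bounds]\label{lem:gauss}
Let $\rho\in\calR_K$, $x,w\geq0$ and $0<r\leq1$.
\begin{enumerate}
\item[(a)] $\pr\{|W(\bs)-W(\bs')|>x\|\bs-\bs'\|^{\nu/4}\text{ for some }\bs,\bs'\in\calS\}\leq Ce^{-cx^2}$.
\item[(b)] $\bPhi(w)\leq\Psi(w)\leq C(1+w)^C\phi(w)$.
\item[(c)] The probability that $W$ exceeds $w$ at two points at distance at least $r$ is at most $C(1+w)^C\phi(w)\exp(-cw^2r^\nu)$.
\item[(d)] Let $M$ be the mean square of $m$ consecutive, equally spaced increments of $W$ in the direction $\be_1$. For $x\leq1$, $\pr(|M/\E M-1|>x)\leq2\exp(-cx^2m^{1-\nu/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (C3) for two points gives $1-\rho(\bs)\leq2K\|\bs\|^\nu$. Part (a) follows by chaining and the Borell--TIS inequality (Adler and Taylor, 2007, Chapters 1--2).

For (b) and (c) we may assume $w\geq2$. By (a) with $x=Cw$, we may replace the set of points, or of pairs, by a subset with $Cw^C$ elements, provided that $w$ is lowered to $w-1/w$. A union bound concludes. For (c) we apply it to the average of the two values, whose variance is at most $1-r^\nu/(2K)$ by (C1).

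By (C1) and (C2), increments $j\geq1$ steps apart have correlation at most $Cj^{\nu-2}$ in modulus. Their correlation matrix therefore has norm at most $Cm^{\nu/2}$, and (d) is Bernstein's inequality for a weighted sum of independent $\chi^2_1$ variables.
\end{proof}

The next lemma is the main tool. It shows that high excursions of $W$, indexed by their level, are images of an exponential family up to a negligible error.

\begin{lemma}[Dependence of excursions on the level]\label{lem:family}
Let $\rho\in\calR_K$, and let $Q_w$ be the law of $(W-w)_+$ restricted to $\{\max W>w\}$. For large $\kappa$ there exist a measure space $(\Omega,\mu)$ with $\mu(\Omega)\leq\kappa^C$, a map $y$ from $\Omega$ to the continuous functions on $\calS$, a function $V=\tO(\kappa^{-1/2})$ on $\Omega$ and a number $\epsilon=\tO(\kappa^{-1})$ with the following property. Uniformly for $\kappa^{1/2}/2\leq w\leq2\kappa^{1/2}$, the total variation distance between $Q_w$ and the image under $y$ of
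\[
\phi_{1-\epsilon}(w+V)\,\dd\mu
\]
is negligible relative to $\phi(w)$. Moreover, there are $c_\kappa>0$ and $m_\kappa=\tO(1)$ such that
\begin{equation}\label{eq:Psi}
\Psi(w)=c_\kappa w^{m_\kappa}\phi(w)\{1+\tO(\kappa^{-1})\},\qquad w\in J.
\end{equation}
The same holds, with the same bounds, when $\calS$ is replaced by any nonempty closed subset.
\end{lemma}

\begin{proof}
Put $r^\nu=\ell/\kappa$ and $\epsilon=K(3r)^\nu$. Partition $\calS$ into $O(r^{-d})$ cells $C_j$ of diameter at most $r$, and let $B_j$ be the closed $r$-neighborhood of $C_j$ in $\calS$. By (C3), the restriction of $W$ to $B_j$ has the law of $\xi_j+W_j$, where $\xi_j\sim{\mathcal N}(0,1-\epsilon)$ is independent of a centered Gaussian field $W_j$ with variance $\epsilon$.

Let $\Omega_0$ be the set of triples $\omega=(j,V,\psi)$, with $V\in\mathbb R$ and $\psi$ continuous on $B_j$, such that
\begin{itemize}
\item the set $\{V+\psi>0\}$ is nonempty and has no two points at distance at least $r$;
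\item the lexicographically first maximizer of $\psi$ lies in $C_j$.
\end{itemize}
Let $\mu$ be the product of counting measure, Lebesgue measure and the law of $W_j$. Set $y(\omega)=(V+\psi)_+$ on $B_j$, and $y(\omega)=0$ elsewhere.

The variable $\xi_j-w$ has density $\phi_{1-\epsilon}(w+\cdot)$. Hence the image of $\phi_{1-\epsilon}(w+V)\,\dd\mu$ on $\Omega_0$ is the sum over $j$ of the laws of $(W-w)_+\mathbf 1_{B_j}$ restricted to $E_j$, where $E_j$ is the event that $W-w$ satisfies the two conditions on $B_j$. Outside the event in Lemma~\ref{lem:gauss}(c), no $E_j$ occurs if $\max W\leq w$. If $\max W>w$, exactly one occurs, namely the one whose cell contains the first global maximizer, and its $B_j$ contains the whole excursion set. The distance to $Q_w$ is therefore at most $\kappa^Ce^{-c\ell}\phi(w)$.

Next let $V_0=C_1\ell\kappa^{-1/2}$ with $C_1$ large. We have $\phi_{1-\epsilon}(w+V)\leq2\phi(w)e^{-wV}$. Dudley's bound gives $\E\max W_j\leq Cr^{\nu/2}\leq V_0/6$. For $V<-V_0/3$, the Borell--TIS inequality then yields
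\[
\pr(\max W_j>|V|)\leq\exp\{-V^2/(8\epsilon)\}\leq e^{-2w|V|}.
\]
The set $\{|V|>V_0/3\}$ thus has mass at most $Cr^{-d}\phi(w)\int_{V_0/3}^\infty e^{-wx}\dd x$, which is negligible relative to $\phi(w)$. We take $\Omega=\Omega_0\cap\{|V|\leq V_0\}$.

On $J$, the function $w\mapsto\log\{\phi_{1-\epsilon}(w+V)/\phi(w)\}$ has first derivative $\tO(\kappa^{-1/2})$ and second derivative $\tO(\kappa^{-1})$. Expanding its exponential at $\kappa^{1/2}$ and integrating over $\Omega$ shows that $\Psi(w)/\phi(w)$ is proportional to $1+m_\kappa(w\kappa^{-1/2}-1)+\tO(\kappa^{-1})$, with $m_\kappa=\tO(1)$. This is \eqref{eq:Psi}. No step used the shape of $\calS$.
\end{proof}

For an alternative \eqref{eq:alt}, define $\kappa$, $\tau$ and two functions of $z$ by
\begin{equation}\label{eq:kappa}
\kappa^{1+\beta/2}=\beta\delta t^\beta,\qquad\tau^{-2}=(2+\beta)\kappa,\qquad x=\log(z\kappa^{-1/2}),\qquad U=\frac{3}{2\tau}(e^{2x/3}-1).
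\end{equation}
Thus $U$ is an increasing affine function of $R^{-2/3}$. Let $H(U)=U^3-3U$, and write $q_1$ for the density of $Z$.

\begin{lemma}[Extreme events under the alternative]\label{lem:alt}
We have $\tau^{-2}\sim2\beta L$, and the following hold.
\begin{enumerate}
\item[(a)] Given an extreme event, $\pr(Z\notin J)$ is negligible, and on $J$ the density of $U$ is
\begin{equation}\label{eq:edge}
\phi(U)\{1+a_\kappa U+\beta\tau H(U)/6+\tO(\kappa^{-1})\},\qquad a_\kappa=\tO(\kappa^{-1/2}).
\end{equation}
This also holds when $\calS$ is replaced by any nonempty closed subset.
\item[(b)] For $k$ independent extreme events, with $k\to\infty$ and $k\leq\kappa^{3/2}$, the statistic $(k/6)^{1/2}(\widehat g-\beta\tau)$ is asymptotically standard normal. The same is true with $\beta=0$ when $Z$ is a multiple of a chi variable with $\kappa$ degrees of freedom.
\item[(c)] We have $\pi\asymp pL^{d/\nu}$, and the excursion set $A$ of an extreme event satisfies $\E|A|^2\leq CL^{-2d/\nu}$.
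\end{enumerate}
\end{lemma}

\begin{proof}
For a large constant $r_1$ and $z\leq t/r_1$, the function $q_1(z)\phi(z)$ is within constant factors of $t^{a+1}z^{-a-2}\exp\{-\delta(t/z)^\beta-z^2/2\}$. On this interval the logarithm of the latter has second derivative at most $-1$, and its derivative at $\kappa^{1/2}$ is $O(\kappa^{-1/2})$. The range $z>t/r_1$ contributes at most $\Psi(t/r_1)$ to $\pi$, and $t^2/\kappa\to\infty$. By \eqref{eq:conc} and Lemma~\ref{lem:gauss}(b), the mass outside $J$ is negligible and $L=\kappa(1/\beta+1/2)+O(\log\kappa)$. This gives $\tau^{-2}\sim2\beta L$.

On $J$ we have $(t/z)^\beta\asymp\kappa$. By \eqref{eq:alt} and \eqref{eq:Psi}, the log-density of $x$ is, up to a constant, a linear term with coefficient $\tO(1)$ and an error $\tO(\kappa^{-1})$,
\[
-\frac{\kappa}{\beta}e^{-\beta x}-\frac\kappa2e^{2x}={\rm const}-\frac{x^2}{2\tau^2}+\frac{(\beta-2)x^3}{6\tau^2}+\tO(\kappa^{-1}).
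\]
Substituting $x=\tau U-\tau^2U^2/3+\tO(\tau^3)$ turns the two main terms into $-U^2/2+\beta\tau U^3/6$, which proves (a). For the chi law the log-density is $\kappa x-\kappa e^{2x}/2$, and the same calculation applies with $\beta=0$.

For (b) we may condition on $Z_i\in J$ for all $i$. By \eqref{eq:edge}, all moments of $U$ tend to the standard normal ones. The first three are $a_\kappa$, $1$ and $3a_\kappa+\beta\tau$, up to $\tO(\kappa^{-1})$, so the skewness is $\beta\tau+\tO(\kappa^{-1})$. Lyapunov's theorem and the delta method give (b), the asymptotic variance being $\int H^2\phi=6$.

For (c), put $\theta_\bs=[\{1-\rho(\bs)\}/\{1+\rho(\bs)\}]^{1/2}$. Conditioning on the smaller value gives
\begin{equation}\label{eq:biv}
\pr\{W(\boldsymbol 0)>z,W(\bs)>z\}=2\int_z^\infty\phi(w)\bPhi(\theta_\bs w)\,\dd w\leq\bPhi(z)\exp(-cz^2\|\bs\|^\nu).
\end{equation}
Integration over $z$ and over pairs of sites yields $\pi\E|A|^2\leq CpL^{-d/\nu}$. Since $\E|A|=p/\pi$, it follows that $\pi\geq cpL^{d/\nu}$ and $\E|A|^2\leq CL^{-2d/\nu}$. The upper bound on $\pi$ follows from the inequality $\Psi(w)\leq Cw^{2d/\nu}\bPhi(w)$, $w\geq1$, which holds whenever $1-\rho(\bs)\leq C\|\bs\|^\nu$ (Piterbarg, 1996, Theorem~8.1).
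\end{proof}

\begin{lemma}[Truncation lowers skewness]\label{lem:trunc}
Let $T^3$ be gamma distributed. The skewness of a sample from the law of $T$ given $T<T_0$ is stochastically no larger than that of a sample of the same size from the law of $T$.
\end{lemma}

\begin{proof}
Take unit rate and shape $A$, and let $F_T$ and $f_T$ be the distribution function and density of $T$. With $(A)_j$ the rising factorial, the series for the incomplete gamma function gives
\[
G(x):=\frac{F_T(x)f_T'(x)}{f_T(x)^2}=\left(A-\tfrac13-x^3\right)\sum_{j\geq0}\frac{x^{3j}}{(A)_{j+1}}=1-\frac1{3A}-\sum_{j\geq1}\frac{(j+1/3)x^{3j}}{(A)_{j+1}},
\]
so $G$ is decreasing. The increasing map $\Theta(x)=F_T^{-1}\{F_T(x)/F_T(T_0)\}\geq x$ sends the truncated law to the full law. It is convex, because $\Theta''/\Theta'=(f_T/F_T)(G-G\circ\Theta)\geq0$. An increasing convex transformation cannot decrease the standardized third moment of a distribution (van Zwet, 1964, Theorem~2.2.1). We apply this to the empirical distribution of the truncated sample.
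\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
For a segment $I$ parallel to $\be_1$ with rational endpoints, let $M_m(Y;I)$ be the mean squared increment of $Y$ along $I$ at spacing $2^{-m}$. By Lemma~\ref{lem:gauss}(d) and the Borel--Cantelli lemma, almost surely $M_m(W_i;I)\sim2\{1-\rho(2^{-m}\be_1)\}$ for all $i$ and $I$. For each $u'>u$, continuity provides such a segment $I_i$ on which $u<Y_i<u'$; take the first in a fixed enumeration. By the mean value theorem and the continuity of $h'$ at $t$,
\[
\lim_{u'\downarrow u}\ \limsup_{m\to\infty}\frac{M_m(Y_i;I_i)}{M_m(Y_j;I_j)}=\frac{R_i^2}{R_j^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $\lambda<\infty$, and we use the notation \eqref{eq:kappa}.

\emph{Step 1: the null model.} Let $b\geq0$ and $v>0$, and impose
\begin{equation}\label{eq:match}
b+v=\beta/2,\qquad\gamma=(1+\beta/2)\kappa+\beta/2-a-1 .
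\end{equation}
Note that $\gamma\sim\beta L$. Let $W$, $h$ and $t$ be those of the alternative. Take independently $\xi\sim{\mathcal N}(0,v)$ and $Z$ with density $q_0(z)=c_0z^{\gamma-1}e^{-bz^2/2}$, and put
\begin{equation}\label{eq:lf}
X_0=(\xi+W)/Z,\qquad Y_0=h\{t(X_0-v)\}.
\end{equation}
This is a Student-$t$ model if $b>0$ and an elliptic Pareto model if $b=0$. Its correlation function $(v+\rho)/(1+v)$ lies in $\calR_K$, and $Y_0>u$ exactly when $X_0>1+v$. Since $(X_0-1-v)_+=[W-\{(1+v)Z-\xi\}]_+/Z$, the two laws of the data on extreme events are the images of
\[
q_1(z)\,\dd z\,Q_z(\dd y)\qquad\text{and}\qquad q_0(z)\,\dd z\,\E Q_{(1+v)z-\xi}(\dd y)
\]
under the same map $(z,y)\mapsto h\{t(1+y/z)\}$.

\emph{Step 2: a common sample space.} Apply Lemma~\ref{lem:gauss}(b) to $(\xi+W)/(1+v)^{1/2}$. The null density of $Z$ on extreme events is then within polynomial factors of $c_0z^{\gamma-1}\exp\{-(1+\beta/2)z^2/2\}$, whose mode is $\kappa^{1/2}+o(1)$. By \eqref{eq:conc}, we may restrict both laws to $z\in J$.

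For $z\in J$, insert Lemma~\ref{lem:family} into $\E Q_{(1+v)z-\xi}=\int\phi_v\{(1+v)z-w\}Q_w\,\dd w$. We have the identity
\[
\phi_v\{(1+v)z-w\}\phi(w)=\phi_{1+v}\{(1+v)z\}\,\phi_{v/(1+v)}(w-z).
\]
It shows that the errors in Lemma~\ref{lem:family} integrate to a quantity that is negligible relative to $\phi_{1+v}\{(1+v)z\}$. So does the contribution of $w\notin[\kappa^{1/2}/2,2\kappa^{1/2}]$. For the approximating measures, use that their mass is at most $\kappa^C\phi(w)e^{|w|}$. For $Q_w$, use Lemma~\ref{lem:gauss}(b) when $w\geq0$, and bound the part $w<0$ by $\pr\{\xi>(1+v)z\}\leq\exp\{-(2+v)z^2/2\}$.

After convolving the two normal densities, we conclude the following. Up to negligible relative errors, the two laws on extreme events are the images under one map of the measures on $J\times\Omega$ with densities
\begin{equation}\label{eq:ext}
q_1(z)\,\phi_{1-\epsilon}(z+V)\qquad\text{and}\qquad q_0(z)\,\phi_{1+v-\epsilon}\{(1+v)z+V\}.
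\end{equation}
Complete these to probability measures $P_1$ and $P_0$ by an atom representing full censoring.

\emph{Step 3: the likelihood ratio.} We have
\[
\frac{(1+v)^2}{1+v-\epsilon}-\frac1{1-\epsilon}=v+O(\epsilon^2),\qquad\frac{1+v}{1+v-\epsilon}-\frac1{1-\epsilon}=O(\epsilon),
\]
and $\epsilon^2z^2$, $\epsilon zV$ and $V^2$ are all $\tO(\kappa^{-1})$. Hence, on $J\times\Omega$,
\[
\frac{\dd P_1}{\dd P_0}=\Lambda(z)\{1+\tO(\kappa^{-1})\},\qquad\Lambda(z)=(1+v)^{1/2}e^{vz^2/2}\,\frac{q_1(z)}{q_0(z)} .
\]
To this accuracy the ratio does not depend on the excursion $\omega$. By \eqref{eq:alt} and \eqref{eq:match},
\begin{align*}
\log\Lambda&={\rm const}-(\gamma+a+1)x-\frac\kappa\beta e^{-\beta x}+\frac{\beta\kappa}4e^{2x}+O(\kappa^{-1})\\
&={\rm const}-\frac{\beta x}2+\frac{\beta x^3}{6\tau^2}+\tO(\kappa^{-1}),
\end{align*}
the quadratic terms having cancelled. Since $x/\tau=U+\tO(\tau)$, there is a constant $c_1$ such that
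\begin{equation}\label{eq:LR}
\Lambda=c_1\{1+\beta\tau H(U)/6+\tO(\kappa^{-1})\}.
\end{equation}
All bounds so far are uniform in $0<v\leq\beta/2$ and hold for any nonempty closed subset of $\calS$. The function $\Lambda$ does not depend on the subset.

\emph{Step 4: matching $p$.} Let $p_0=\pr\{Y_0(\bs)>u\}$. In the elliptic Pareto case, choose $c_0$ so that $p_0=p$. In the Student-$t$ case, $bZ^2\sim\chi^2_\gamma$, and $p_0=\E\bPhi\{(1+v)^{1/2}Z\}$ is a continuous function of $b$ that tends to zero as $b\to0$. At $b=\beta/2$ we have $\log(1/p_0)/L\to(\beta/2)\log(1+2/\beta)<1$. Some $b\in(0,\beta/2)$ therefore gives $p_0=p$. In both cases the model now belongs to $\calG_K$.

Apply Steps 2 and 3 with $\calS$ reduced to one point. Together with \eqref{eq:edge}, they give $p_0/p=c_1^{-1}\{1+\tO(\kappa^{-1})\}$. Hence $c_1=1+\tO(\kappa^{-1})$.

\emph{Step 5: conclusion.} Over $n$ replicates, the errors of Step 2 add up to $N$ times a negligible quantity. It thus suffices to bound the power of tests of $P_0^n$ against $P_1^n$. Write $\dd P_0/\dd P_1=1+\Delta$. Then
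\begin{equation}\label{eq:Delta}
\Delta=-\beta\tau H(U)/6+\tO(\kappa^{-1})\quad\text{on }J\times\Omega,
\end{equation}
and $\Delta=\tO(\pi/\kappa)$ at the atom. Under $P_1$ we have $\E\Delta=0$, $\sup|\Delta|\to0$ and
\[
n\E\Delta^2\sim N\beta^2\tau^2/6\to\sigma^2:=\beta\lambda/12 .
\]
Therefore $\sum_i\log(1+\Delta_i)$ converges in law to ${\mathcal N}(-\sigma^2/2,\sigma^2)$. Le Cam's lemmas and the Neyman--Pearson lemma (van der Vaart, 1998, Chapters 6 and 15) bound the limiting power by $\Phi\{\Phi^{-1}(\alpha)+\sigma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given their number, the extreme events are independent and identically distributed. Under the alternative, $k/\min(N,L^{1.1})\to1$ in probability. By Lemmas~\ref{lem:alt}(a) and~\ref{lem:gauss}(c), all conditions for rejection other than the one on $\widehat g$ hold with probability tending to one. Since $(k/6)^{1/2}\beta\tau\to(\beta\lambda/12)^{1/2}$, Lemma~\ref{lem:alt}(b) gives the power.

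For the level, take any sequence of models in $\calG_K$ and any $\log L\leq k\leq\lceil L^{1.1}\rceil$. Rejection implies
\begin{equation}\label{eq:close}
|\log Z_1-\log Z_2|\leq2L^{-0.45}.
\end{equation}
On extreme events, the density of $\log Z$ at $x$ is $e^{\gamma x}$ times a nonincreasing function. Integrating to the left of any point shows that it is bounded by $\gamma$. So \eqref{eq:close} has probability $O(L^{-0.05})$ when $\gamma\leq L^{0.4}$.

Suppose that $\gamma>L^{0.4}$, and now put $\kappa=\min\{(\gamma-1)/(1+b),z_0^2\}$. For the Pareto scale, $p\geq\bPhi(z_0)$, so $z_0^2\geq L$ for large $L$. For the Student-$t$ model, Markov's inequality gives $p\geq\bPhi\{(2\gamma/b)^{1/2}\}/2$, so $\gamma/b\geq L/2$. In all three cases, $\kappa\geq c\min(\gamma,L)$.

Let $\gamma'=\gamma+m_\kappa\sim\gamma$, and consider the truncated chi law with density proportional to
\begin{equation}\label{eq:chi}
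z^{\gamma'-1}\exp\{-(1+b)z^2/2\},\qquad0<z<z_0 .
\end{equation}
By \eqref{eq:conc}, both this law and the law of $Z$ on extreme events have negligible mass outside $J$. By \eqref{eq:Psi}, their densities on $J$ have ratio $1+\tO(\kappa^{-1})$. Their squared Hellinger distance is thus $\tO(\kappa^{-2})$.

If $\gamma\leq L^{0.8}$, the truncation in \eqref{eq:chi} removes mass $o(1)$. The logarithm of the untruncated variable has density at most $C\gamma^{1/2}\leq CL^{0.4}$, so \eqref{eq:close} again has probability $o(1)$.

If $\gamma>L^{0.8}$, then $k\,\tO(\kappa^{-2})\to0$, and we may replace the whole sample by a sample from \eqref{eq:chi}. By Lemma~\ref{lem:trunc}, removing the truncation can only increase the probability that $\widehat g$ exceeds its critical value. Without truncation, this probability tends to $\alpha$ by Lemma~\ref{lem:alt}(b), since $k\leq(\gamma')^{3/2}$.
\end{proof}

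\begin{proof}[Proof of Theorem~\ref{thm:free}]
(i) Start from \eqref{eq:lf} with $b=0$ and $v=\beta/2$. We remove the remaining term in \eqref{eq:LR} by skewing $\xi$. Gaussian convolution is invertible on polynomials, so there is a fixed cubic $P$ such that, for a standard normal variable $\xi'$ and all real $w$,
\[
\E P[vw+\{v/(1+v)\}^{1/2}\xi']=H\{(2+\beta)^{1/2}w\}.
\]
Multiply the density of $\xi$ by $1+\beta\tau P(\xi-v\kappa^{1/2})/6$, clipped to $[1/2,2]$, and absorb the normalizing constant in $c_0$. The field $X_0$ is still a Pareto process. Since the multiplier is bounded, the errors in Step~2 remain negligible.

Before this change, the law of $\xi$ given $(z,\omega)\in J\times\Omega$ has density proportional to $\phi_v(\xi)\phi_{1-\epsilon}\{(1+v)z-\xi+V\}$. It is normal with mean $vz+\tO(\kappa^{-1/2})$ and variance $v/(1+v)+\tO(\kappa^{-1})$, so the clipping has a negligible effect. Also $U=(2+\beta)^{1/2}(z-\kappa^{1/2})+\tO(\kappa^{-1/2})$. The second density in \eqref{eq:ext} is therefore multiplied by $1+\beta\tau H(U)/6+\tO(\kappa^{-1})$, and \eqref{eq:Delta} becomes $\Delta=\tO(\kappa^{-1})$.

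The same holds when $\calS$ is one point, so changing $c_0$ by a factor $1+\tO(\kappa^{-1})$ restores $p_0=p$. The model then lies in $\calP$, and $n\E\Delta^2=\tO(N/L^2)\to0$. The total variation distance between the two samples tends to zero.

(ii) Condition on $u'$ and on the number of events. Under $\calP$, the set $A_i'$ is either empty or, given that it is not, an independent copy of $A_i$. The $\Xi_i$ are thus independent and symmetric, and Hoeffding's inequality given their moduli bounds the level by $\alpha$.

Under the alternative, write $u'=h(te^{\zeta/\kappa})$, and let $\zeta$ range over a compact subset of $(0,\infty)$. At both thresholds, $Z$ is concentrated on $J$ by \eqref{eq:conc}. There, raising the threshold multiplies $q_1(z)$ by
\[
\exp\{-(\kappa/\beta)e^{-\beta x}(e^{\beta\zeta/\kappa}-1)\}\{1+O(\kappa^{-1})\}=e^{-\zeta}\{1+\beta\zeta x+\tO(\kappa^{-1})\}.
\]
Both $p$ and $\pi$ are thus multiplied by $e^{-\zeta}+o(1)$. In particular, the random $\zeta$ defined by the first event is asymptotically exponential, which justifies the restriction to compact sets.

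Since $\theta_\be^2\asymp1/\kappa$, formula \eqref{eq:biv} gives, on $J$,
\[
\pr\{W(\be)>z\mid W(\boldsymbol 0)>z\}=2\bPhi(\theta_\be z)+O(\kappa^{-1})=c_2-c_3x+\tO(\kappa^{-1}),\qquad c_3\asymp1.
\]
The coefficients $\chi_\be(u)$ and $\chi_\be(u')$ are the means of this function under $q_1\bPhi/p$, before and after the reweighting above. Their difference is a covariance, and
\[
\chi_\be(u)-\chi_\be(u')=c_3\beta\zeta\,{\rm var}(x)+\tO(\kappa^{-3/2})\asymp1/L .
\]
Lemma~\ref{lem:alt}(c) now gives $\E\Xi_i\geq cL^{-2d/\nu-1}$ and $\E\Xi_i^2\leq(\E|A|^2)^2\leq CL^{-4d/\nu}$. By the inequalities of Chebyshev and Markov, $\sum\Xi_i/(\sum\Xi_i^2)^{1/2}\to\infty$ in probability when $N/L^2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
(i) For large $K$ the model \eqref{eq:lf} lies in $\calG_K'$, so the bound on power persists. Take the grid with mesh $m^{-2}$, where $m=\lceil L^{C_2}\rceil$, and call $m+1$ consecutive sites in the direction $\be_1$ a segment. Consider the events seen on the grid. For each, choose among the segments lying entirely above $u$ one with the smallest maximum, and replace $R_i^2$ by the mean squared increment along it. Do not reject if one of the $k$ events has no such segment or no censored site.

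We first claim that, for some $C_1$, an extreme event satisfies
\begin{equation}\label{eq:good}
L^{-C_1}\leq Z\leq L^{C_1},\qquad\max W-Z\geq L^{-C_1}
\end{equation}
with probability $1-O(L^{-2})$. Under the alternative this follows from Lemma~\ref{lem:alt}(a) and from $\Psi(z+L^{-3})/\Psi(z)=1-O(L^{-2})$ on $J$, a consequence of Lemma~\ref{lem:family}.

Under $\calG_K'$ we have $b\leq\gamma\leq L^K$ and $z_0\geq1$. On $(0,L^{-K})$ the density of $Z$ is therefore proportional to $z^{\gamma-1}$ within constant factors, and $\gamma\geq1/K$ gives the lower bound on $Z$. Because $z^{1-\gamma}q(z)$ is nonincreasing, for $w\geq1$ we have
\[
\pr(Z>w)\leq C\gamma\int_w^\infty z^{\gamma-1}\Psi(z)\,\dd z,\qquad\pr(\max W>wZ)=\frac1{w\pi}\int q(z/w)\Psi(z)\,\dd z\geq w^{-\gamma},
\]
both given an extreme event. These give the other two bounds in \eqref{eq:good}.

Put $\iota=m^{-\nu/8}$. By Lemma~\ref{lem:gauss}(a) and (d), outside an event of unconditional probability $C\exp(-m^c)$, the field $W$ varies by at most $\iota$ over distances $2/m$, and the mean squared increment along every segment is within a factor $1\pm m^{-(2-\nu)/8}$ of its expectation. Conditioning on an exceedance of $Z\leq L^{C_1}$ multiplies this probability by at most $1/\bPhi(L^{C_1})$. For large $C_2$, all these properties and \eqref{eq:good} thus hold for the first $\lceil L^{1.1}\rceil$ extreme events with probability tending to one.

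These events are then all seen on the grid. If one of them has a censored site, $W$ takes the value $Z+2\iota$ somewhere, and a nearby segment has values in $[Z+\iota,Z+3\iota]$. Hence $0<RW/t-1\leq3\iota L^{C_1}$ on the chosen segment. By \eqref{eq:margin} and the mean value theorem, the $R_i$ are recovered up to a common factor with relative error at most $L^{-K-5}$, provided that $C_2$ is large. Under the alternative, censored sites exist with probability tending to one by Lemma~\ref{lem:gauss}(c).

Finally, $|\log Z_1-\log Z_2|\geq L^{-K-1}$ with probability tending to one. This follows from the density bound $\gamma$ under the null and from \eqref{eq:edge} under the alternative. When the first inequality in \eqref{eq:test} holds, the coefficient of variation of the $T_i$ is thus at least $L^{-K-2}$. The standardized $T_i$ change by $O(L^{-3})$, so $k^{1/2}\widehat g$ changes by $o(1)$. Rejection still implies \eqref{eq:close}, and the proof of Theorem~\ref{thm:main}(ii) applies.

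(ii) Use the proof of Theorem~\ref{thm:main}(i) with $\calS$ replaced by the grid, which can only decrease $\pi$. On $J\times\Omega$ the observation is a function of
\[
\omega'=(j,V',\psi')=(j,e^{-x}V,e^{-x}\psi),
\]
whose likelihood ratio is $1+\E(\Delta\mid\omega')$. By \eqref{eq:Delta} and $N=O(L)$, it suffices to show that $\E\{H(U)\mid\omega'\}\to0$ in mean square under $P_1$ conditioned on $J\times\Omega$.

The vector $W_j$ has rank $m_j\leq C(1+Dr^d)\leq m:=\kappa^{1-c}$, for a small $c>0$. Let $|\cdot|_j$ be its Mahalanobis norm. The density of $\psi$ relative to the law of $W_j$ is at most $e^{C\ell}$. Chi-squared concentration therefore gives $\bigl||\psi|_j^2-m_j\bigr|\leq\ell^2m^{1/2}$ outside a negligible set. The proof of Lemma~\ref{lem:family} gives $|V|\leq V_0/3$ outside a negligible set. Hence
\[
\Omega'=\left\{\omega':|V'|\leq V_0/2,\ \bigl||\psi'|_j^2-m_j\bigr|\leq2\ell^2m^{1/2}\right\}
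\]
has probability tending to one.

The conditions defining $\Omega_0$ are invariant under scaling of $(V,\psi)$. So for $\omega'\in\Omega'$, the conditional density of $z$ on $J$ is proportional to
\[
q_1(z)\,\phi_{1-\epsilon}(z+e^xV')\exp\{(m_j+1)x-(e^{2x}-1)|\psi'|_j^2/2\}.
\]
The last exponent is $\tO\{(m/\kappa)^{1/2}\}=o(1)$, and $\phi_{1-\epsilon}(z+e^xV')=\phi_{1-\epsilon}(z)\exp\{-\kappa^{1/2}V'+o(1)\}$. The conditional density of $U$ is therefore $\phi(U)\{1+o(1)\}$ uniformly, so $\E\{H(U)\mid\omega'\}=o(1)$ on $\Omega'$. The complement contributes $o(1)$ because $\E H(U)^4$ is bounded.

(iii) By \eqref{eq:eta}, two or more sites exceed $u$ with probability at most $p^{1/\eta-o(1)}$ under the alternative. The Gaussian copula with the same $\rho$ obeys this bound too, since its coefficients $(1+\rho)/2$ are smaller. So does the Student-$t$ copula whose degrees of freedom are chosen large enough for each $p$. Give it the margin of the alternative, which yields a model in $\calG_K$.

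The two censored vectors have the same univariate margins. On the set where only site $j$ exceeds $u$, each law equals the common marginal law above $u$ minus a measure of mass at most $p^{1/\eta-o(1)}$. Their total variation distance is thus at most $p^{1/\eta-o(1)}$, and that of the two samples is at most $np^{1/\eta-o(1)}\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}\small
\item Abu-Awwad, A.-F., Maume-Deschamps, V. and Ribereau, P. (2017) Censored pairwise likelihood-based tests for mixing coefficient of spatial max-mixture models. arXiv:1712.02990.
\item Adler, R. J. and Taylor, J. E. (2007) \emph{Random Fields and Geometry}. Springer.
\item Aulbach, S. and Falk, M. (2012) Testing for a generalized Pareto process. \emph{Electronic Journal of Statistics} {\bf 6}, 1779--1802.
\item Bacro, J.-N., Bel, L. and Lantu\'ejoul, C. (2010) Testing the independence of maxima: from bivariate vectors to spatial extreme fields. \emph{Extremes} {\bf 13}, 155--175.
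\item Baxter, G. (1956) A strong limit theorem for Gaussian processes. \emph{Proceedings of the American Mathematical Society} {\bf 7}, 522--527.
\item Campbell, R., Di Bernardino, E. and Opitz, T. (2026) Analysis of spatial extreme events via excursion set geometry. arXiv:2611.39846.
\item Cotsakis, R., Di Bernardino, E. and Opitz, T. (2024) On the spatial extent of extreme threshold exceedances. arXiv:2411.02399.
\item Dell'Oro, L., Gaetan, C. and Opitz, T. (2026) Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.
\item Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004) Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli} {\bf 10}, 251--280.
\item Engelke, S., Opitz, T. and Wadsworth, J. L. (2019) Extremal dependence of random scale constructions. \emph{Extremes} {\bf 22}, 623--666.
\item Ferreira, A. and de Haan, L. (2014) The generalized Pareto process; with a view towards application and simulation. \emph{Bernoulli} {\bf 20}, 1717--1737.
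\item Gneiting, T., Sasv\'ari, Z. and Schlather, M. (2001) Analogies and correspondences between variograms and covariance functions. \emph{Advances in Applied Probability} {\bf 33}, 617--630.
\item Hashorva, E. (2013) Minima and maxima of elliptical arrays and spherical processes. \emph{Bernoulli} {\bf 19}, 886--904.
\item Huser, R., Opitz, T. and Thibaud, E. (2017) Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} {\bf 21}, 166--186. arXiv:1610.04536.
\item Huser, R. and Wadsworth, J. L. (2019) Modeling spatial processes with unknown extremal dependence class. \emph{Journal of the American Statistical Association} {\bf 114}, 434--444.
\item Ledford, A. W. and Tawn, J. A. (1996) Statistics for near independence in multivariate extreme values. \emph{Biometrika} {\bf 83}, 169--187.
\item Piterbarg, V. I. (1996) \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
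\item Thibaud, E. and Opitz, T. (2015) Efficient inference and simulation for elliptical Pareto processes. \emph{Biometrika} {\bf 102}, 855--870.
\item van der Vaart, A. W. (1998) \emph{Asymptotic Statistics}. Cambridge University Press.
\item van Zwet, W. R. (1964) \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\item Wilson, E. B. and Hilferty, M. M. (1931) The distribution of chi-square. \emph{Proceedings of the National Academy of Sciences} {\bf 17}, 684--688.
\end{list}

\end{document}
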